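# On the Training Cost of Hard Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an input with $m$ segments, latent variable marginal likelihood (LVML) attention calls its classification model $m$ times, while sampled hard attention calls it once. We ask whether this saving survives when calls are counted over a whole run of stochastic gradient descent (SGD). For smooth architectures with a zero-initialised linear output layer, we derive the limiting trajectory of hard attention. During the first $o(m^4)$ calls, it is the gradient flow of an energy that depends on neither the labels nor the foreground. In a linear setting with arbitrarily weak background clutter, we determine the full cost of training: $\Theta(m)$ calls for soft attention, $\Theta(m^2)$ for LVML and $\Theta(m^4)$ for hard attention. The lower bounds allow any adaptive batch sizes and any adaptive step sizes below a constant. Hard attention has an explicit critical step size of order $m^{-2}$, above which it stays untrained for exponentially long. Removing the logarithm from its loss brings the cost down to $O(m^2)$.

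## 1 Introduction

An attention model has a focus model, which weights the segments of an input, and a classification model, which predicts the label from what was selected. Vashisht and Ramaswamy [1] compare three ways of training this pair: soft attention, hard attention and LVML. They find that LVML behaves best, but note that it runs the expensive classification model on every segment. The hard attention loss is an expectation over segments, so it can be estimated from one sampled segment.

This is a comparison of the cost of one step. We ask how many classifier calls each paradigm needs *until the model is trained*. Gradient flow cannot answer this question, because the answer depends on the step size that sampling permits.

**Contributions:** We show that sampled hard attention responds to two incentives. One comes from the foreground and has size $m^{-2}$. The other comes from the SGD noise in the classifier, has the size of the learning rate, and favours background segments with small features. We derive the resulting trajectory for general architectures (Section 3). In a linear setting we follow every paradigm from initialisation to a trained model, and obtain Table 1 (Sections 4 and 5).

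| Paradigm | Calls per input | Step size used | Calls until trained |
|---|---|---|---|
| Soft attention | $1$ | constant | $\Theta(m)$ |
| LVML | $m$ | constant | $\Theta(m^2)$ |
| Sampled hard attention | $1$ | $\asymp m^{-2}$ | $\Theta(m^4)$ |
| Sampled expected score | $1$ | $\asymp m^{-1}$ | $O(m^2)$ |

*Table 1: Training cost in the linear cluttered setting.*

**Related Work:** The task and model come from [2]. The closest work is [1], which derives gradient flow trajectories when the background is orthogonal to the foreground. Sampled hard attention [3] has been observed to underperform exact marginalisation [4, 5]. Yu et al. [6] explain failures of hard selection by bad local minima. The failure studied here has a different cause, since it disappears when the step size is lowered. Learning guarantees for sparse-token and sequence models concern soft attention [7, 8, 9]. We know of no earlier separation of the three paradigms in total training cost.

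It is known that gradient noise moves SGD along a manifold of minimisers, in the direction that reduces the trace of the Hessian [10, 11, 12]. The sharpest of these results, by Li, Wang and Arora [12], builds on Katzenberger [13]. Our energy $\Phi$ is an instance of this drift, and our proofs use the classical perturbed test function method [14]. Critical step sizes and collapse caused by noise appear in other models in [15, 16]. The limit theorem of [12] treats a fixed loss for $O(\eta^{-2})$ steps of constant size $\eta\to0$. We allow a signal that vanishes with $m$ and an adaptive schedule. In the linear setting we also cover fixed step sizes and exponentially long runs.

## 2 Losses and Training Methods for Attention

### 2.1 Selective Dependence Classification

The label $y$ is uniform on $C$ classes, and the hidden position $Z$ is uniform on $\{1,\dots,m\}$. A *mosaic* $(x_1,\dots,x_m)$ has a foreground segment $x_Z\sim D_y$. Its other segments are independent draws from a background distribution $D_0$. The learner sees the mosaic and the label. We keep the distributions and the architecture fixed and let $m$ grow.

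### 2.2 Paradigms of Attention

Let $\sigma$ denote the softmax, $f$ the focus model and $g$ the classification model. With $a=\sigma(f(x_1),\dots,f(x_m))$, the losses are

$$
L^{\rm SA}=-\log\sigma_y\Big(g\Big(\sum_j a_jx_j\Big)\Big),\quad
L^{\rm LV}=-\log\sum_j a_j\sigma_y(g(x_j)),\quad
L^{\rm HA}=-\sum_j a_j\log\sigma_y(g(x_j)).
$$

The true-class score is $e^{-L}$ for soft attention and LVML. For hard attention it is $\sigma_y(g(x_j))$ at the segment of largest weight. Following [1], the strongly accurate interpretable fraction (SAIF) is the probability that $a_Z$ and the true-class score are both at least $0.8$. We call a model *trained* if its SAIF is at least $0.99$.

### 2.3 The Cost of Training

Step $t$ of SGD averages the gradient over $b_t$ fresh mosaics and uses one step size $\eta_t$ for all parameters. A *schedule* is any rule that chooses $\eta_t$ and $b_t$ from the past.

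Soft attention and LVML use the exact gradient on each mosaic, at a cost of $1$ and $m$ calls to $g$ respectively. Hard attention draws one index $J\sim a$ per mosaic, makes one call, and moves along

$$
\Gamma=\nabla R+R\,\nabla\log a_J,\qquad R=\log\big(C\sigma_y(g(x_J))\big). \tag{1}
$$

This is the REINFORCE estimate [17] of $-\nabla L^{\rm HA}$, with the chance-level log-likelihood as its baseline.

We write $N_t$ for the number of calls in the first $t$ steps. For a paradigm AP, we write $N^{\rm AP}$ for the number of calls until the model is first trained.

## 3 Learning Dynamics of Sampled Hard Attention

**Assumption 1.** The distributions $D_0,\dots,D_C$ have compact support. The models are $f=f_u$ and $g=W\phi_u$, where $f_u(x)$, $\phi_u(x)$ and their first two derivatives in $u$ are continuous in $(u,x)$. Training starts at $(u_0,W_0)$ with $W_0=0$.

The focus model and the features $\phi_u$ may thus be deep networks with shared parameters.

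### 3.1 Two Focus Incentives

Write $\mathbb E_0$ for expectation under $D_0$. Put $\pi_u=e^{f_u}/\mathbb E_0e^{f_u}$, $\bar\phi_u=\mathbb E_0[\pi_u\phi_u]$ and $\tilde e_y=e_y-\mathbf 1/C$. Define the matrices

$$
M(u)=\mathbb E_0[\pi_u\phi_u\phi_u^\top],\qquad
B(u)=\mathbb E_{y,\;x\sim D_y}\big[\pi_u(x)\,\tilde e_y\,(\phi_u(x)-\bar\phi_u)^\top\big].
$$

The *signal* $S$ and the *background energy* $\Phi$ are

$$
S=\frac C2\operatorname{tr}(BM^{-1}B^\top),\qquad \Phi=\frac{C-1}{4C}\operatorname{tr}M .
$$

Each incentive has its own clock:

$$
p_t=\sum_{i<t}\frac{\eta_i}{m^2},\qquad q_t=\sum_{i<t}\frac{\eta_i^2}{b_i}.
$$

**Theorem 1.** *Under Assumption 1, let $U\ni u_0$ be a compact set on which $M$ is positive definite, and let $T,\varepsilon>0$. There is $\bar\eta>0$ such that, for all large $m$ and every schedule with $\eta_t\le\bar\eta$, hard attention satisfies the following with probability at least $1-\varepsilon$. Up to and including the first time that $u_t\notin U$ or $p_t+q_t>T$, we have $\|W_t\|\le\varepsilon$ and*

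$$
\Big\|u_t-u_0-\sum_{i<t}\Big(\frac{\eta_i}{m^2}\nabla S(u_i)-\frac{\eta_i^2}{b_i}\nabla\Phi(u_i)\Big)\Big\|\le\varepsilon .
$$

The clocks cannot be set independently. By the Cauchy–Schwarz inequality, every schedule has

$$
p_t^2\le q_t\,N_t/m^4 . \tag{2}
$$

**Corollary 2.** *Let $\gamma$ solve $\gamma'=-\nabla\Phi(\gamma)$, $\gamma(0)=u_0$, on $[0,T]$, with $M$ positive definite along it. For every $\varepsilon>0$ there are $c,\bar\eta>0$ such that, for all large $m$ and every schedule with $\eta_t\le\bar\eta$, with probability at least $1-\varepsilon$,*

$$
\|u_t-\gamma(q_t)\|\le\varepsilon\quad\text{and}\quad\|W_t\|\le\varepsilon
\qquad\text{whenever } N_t\le cm^4 \text{ and } q_t\le T .
$$

The curve $\gamma$ is determined by the background, the architecture and $u_0$. So if the focus model moves appreciably within $o(m^4)$ calls, it sets off along the same path whatever the foreground is.

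### 3.2 Explanation for the Fourth Power

The following account is informal. Fix the focus model. Only about one sampled segment in $m$ is a foreground, and the others carry essentially random labels. The best classifier therefore has size $1/m$, and it improves the loss by $S/m^2$. SGD fluctuates around this classifier, which costs $\eta\Phi/b$ in loss. The focus model can reduce this cost by selecting segments whose features are small.

For the foreground to compete, we need $\eta/b\lesssim m^{-2}$. The focus model then moves by about $\eta/m^2$ per step, which is at most of order $m^{-4}$ per call. Comparing the classifier's gradient with its variance alone would have suggested a cost of $m^2$.

## 4 The Linear Cluttered Setting

Theorem 1 describes the start of training. We now follow training to the end in a small perturbation of the two-class linear orthogonal setting of [1]. There, the focus and classification models read complementary subspaces throughout training, and we build this split into the model.

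Labels are $y=\pm1$, and a segment is $x=(z,v)\in\mathbb R\times\mathbb R^d$. The models are

$$
f(x)=\nu z,\qquad \sigma_y(g(x))=\operatorname{sig}(y\langle w,v\rangle),\qquad \operatorname{sig}(\ell)=\frac1{1+e^{-\ell}},
$$

and training starts from $\nu=0$, $w=0$.

**Assumption 2.** The foreground of class $y$ is $(1,ys)$, where $s$ is a unit vector.

**Assumption 3.** A background segment is equally likely to be *blank*, equal to $(0,0)$, or *clutter*, equal to $\rho\,(1,\xi)$. Here $\xi$ and $-\xi$ have the same law, $\|\xi\|\le1$, and $\Sigma=\mathbb E\xi\xi^\top$ is invertible. The clutter level satisfies $0<\rho\le\rho_0$ for a small absolute constant $\rho_0\le1/20$.

The constants $c,K,\eta_0$ below are positive and may depend on $\rho$, $s$ and the law of $\xi$. All statements are for sufficiently large $m$.

### 4.1 Soft Attention and LVML

**Theorem 3.** *Each of the following bounds holds with probability at least $0.99$.*

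*(a) With batch size one and a fixed step size $\eta\le\eta_0$, $N^{\rm SA}\le Km/\eta$ and $N^{\rm LV}\le Km^2/\eta$.*

*(b) Under any schedule with $\eta_t\le\eta_0$, $N^{\rm SA}\ge cm$ and $N^{\rm LV}\ge cm^2$.*

### 4.2 Hard Attention

This setting is a case of Section 3, with $u=\nu$, $\phi=v/\sqrt2$ and $W$ having rows $\pm w^\top/\sqrt2$. Substitution gives

$$
S(\nu)=\frac{2\,s^\top\Sigma^{-1}s}{\rho^2}\cdot\frac{e^{(2-\rho)\nu}}{1+e^{\rho\nu}},\qquad
\Phi(\nu)=\frac{\rho^2\operatorname{tr}\Sigma}{16}\cdot\frac{e^{\rho\nu}}{1+e^{\rho\nu}} .
$$

Both functions increase with $\nu$. The signal therefore pulls the focus towards the foreground, and the noise pulls it towards the blanks. The ratio $S'/\Phi'$ is proportional to $e^{2(1-\rho)\nu}\big(2-\rho+2(1-\rho)e^{\rho\nu}\big)$, so it is also increasing. Its value at $\nu=0$ is

$$
\lambda^*=\frac{32\,(4-3\rho)\,s^\top\Sigma^{-1}s}{\rho^5\operatorname{tr}\Sigma}.
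$$

**Theorem 4.**

*(a) Under any schedule with $\eta_t\le\eta_0$, $N^{\rm HA}\ge cm^4$ with probability at least $0.99$.*

*(b) Under any schedule with $Kb_t/m^2\le\eta_t\le\eta_0$, $N^{\rm HA}>e^{m/20}$ with probability at least $0.99$.*

*(c) Take batch size one and step size $\lambda/m^2$. If $\lambda>\lambda^*$, then $\mathbb P(N^{\rm HA}>e^{m/20})\to1$. If $0<\lambda<\lambda^*$, then*

$$
\frac{N^{\rm HA}}{m^4}\ \longrightarrow\ \frac1\lambda\int_0^\infty\frac{d\nu}{S'(\nu)-\lambda\Phi'(\nu)}<\infty\qquad\text{in probability.}
$$

By part (b), the fixed step sizes that train soft attention and LVML all fail for hard attention. By part (a), no warm-up, decay or batching improves the exponent.

The effect is absent at $\rho=0$, which is an orthogonal setting. There, with a fixed step size $\eta$, only foreground draws change the parameters. A bounded number of them make the classifier confident. Each one after the first raises $\nu$ by at least $c\eta^2$ until $a_Z\ge0.9$. The waiting times between these draws shrink geometrically, so hard attention costs $O(m)$ calls. Arbitrarily weak clutter therefore changes its exponent from $1$ to $4$.

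## 5 An Expected Score Paradigm

Sampling alone does not force the fourth power. Under the hard attention loss, a classifier that responds to a background segment is penalised on average, because the logarithm is concave. This penalty is the source of $\Phi$. It vanishes for the loss

$$
L^{\rm ES}=-C\sum_j a_j\,\sigma_y(g(x_j)),
$$

since a uniformly random label has expected score $1/C$ under every classifier. We train both models by (1) with $R=C\sigma_y(g(x_J))-1$, and predict as in hard attention. This loss is not new. Rewarding a correct prediction goes back to [18], and the relation between expected reward and marginal likelihood is discussed in [19].

**Theorem 5.** *In the linear cluttered setting, take batch size one and step size $\lambda/m$, where $\lambda>0$ is a sufficiently small constant. Then $N^{\rm ES}\le Km^2/\lambda$ with probability at least $0.99$.*

A one-call method can thus match the total number of calls made by LVML. All proofs are in the appendix.

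## 6 Conclusion

Sampled hard attention saves a factor $m$ over LVML on each input, but it can lose a factor $m^2$ over the whole run. The cause is that noise in the classifier steers the focus model towards uninformative segments.

Our results are asymptotic in $m$, with large constants when the clutter is weak, so we do not claim that they explain the small-$m$ experiments of [1]. For general architectures they cover bounded values of the two clocks. The end-to-end rates are proved in the linear setting only. The lower bounds concern plain SGD with the estimator (1). Adaptive optimisers, normalised features (which make $\Phi$ constant), and separate learning rates whose ratio grows with $m$ may have other exponents.

## References

[1] R. Vashisht, H. G. Ramaswamy. On the learning dynamics of attention networks. ECAI 2023. arXiv:2307.13421.

[2] L. N. Pandey, R. Vashisht, H. G. Ramaswamy. On the interpretability of attention networks. ACML 2022.

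[3] K. Xu et al. Show, attend and tell: Neural image caption generation with visual attention. ICML 2015.

[4] Y. Deng, Y. Kim, J. Chiu, D. Guo, A. M. Rush. Latent alignment and variational attention. NeurIPS 2018.

[5] S. Wu, P. Shapiro, R. Cotterell. Hard non-monotonic attention for character-level transduction. EMNLP 2018.

[6] M. Yu, Y. Zhang, S. Chang, T. Jaakkola. Understanding interlocking dynamics of cooperative rationalization. NeurIPS 2021.

[7] S. Oymak, A. S. Rawat, M. Soltanolkotabi, C. Thrampoulidis. On the role of attention in prompt-tuning. ICML 2023.

[8] N. Barnfield, H. Cui, Y. M. Lu. High-dimensional analysis of single-layer attention for sparse-token classification. arXiv:2509.25153.

[9] L. Arnaboldi, B. Loureiro, L. Stephan, F. Krzakala, L. Zdeborová. Asymptotics of SGD in sequence-single index models and single-layer attention networks. arXiv:2506.02651.

[10] G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT 2020.

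[11] A. Damian, T. Ma, J. D. Lee. Label noise SGD provably prefers flat global minimizers. NeurIPS 2021.

[12] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR 2022.

[13] G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. Annals of Probability 19, 1991.

[14] H. J. Kushner. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.

[15] G. Ben Arous, R. Gheissari, A. Jagannath. High-dimensional limit theorems for SGD: Effective dynamics and critical scaling. NeurIPS 2022.

[16] F. Chen, D. Kunin, A. Yamamura, S. Ganguli. Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. NeurIPS 2023.

[17] R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. Machine Learning 8, 1992.

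[18] V. Mnih, N. Heess, A. Graves, K. Kavukcuoglu. Recurrent models of visual attention. NeurIPS 2014.

[19] K. Guu, P. Pasupat, E. Z. Liu, P. Liang. From language to programs: Bridging reinforcement learning and maximum marginal likelihood. ACL 2017.

## A Appendix

We write $\Delta$ for a one-step increment and $\mathbb E_t$ for expectation given the past, and we often drop the index $t$. The positive constants $c,K$ do not depend on $m$ or on the schedule, and may change from line to line. Matrix norms and inner products are Frobenius.

### A.1 Gradient of the Hard Attention Loss

The $W$-component of (1) is $\Gamma^W=(e_y-\sigma(W\phi_J))\phi_J^\top$, where $\phi_j=\phi_u(x_j)$. Hence $\mathbf 1^\top W=0$ at all times. For such $W$,

$$
\log(C\sigma_y(W\phi))=\langle\tilde e_y,W\phi\rangle-\tfrac1{2C}\|W\phi\|^2+O(\|W\|^3).
$$

Write $\sum_ja_j\phi_j=\hat\phi+a_Z(\phi_Z-\hat\phi)$, where $\hat\phi$ is the softmax average over the background segments alone. The vector $\hat\phi$ is independent of $y$, and $\mathbb E\tilde e_y=0$. The gain $G=\log C-\mathbb EL^{\rm HA}$ therefore satisfies

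$$
G=\tfrac1m\langle W,B_m\rangle-\tfrac1{2C}\operatorname{tr}(WM_mW^\top)+O(\|W\|^3),
$$

$$
B_m=\mathbb E\big[ma_Z\,\tilde e_y(\phi_Z-\hat\phi)^\top\big],\qquad M_m=\mathbb E\sum_ja_j\phi_j\phi_j^\top .
$$

We work with $\|W\|\le1$ and with $u$ in a compact neighbourhood of $U$ on which $M\succ0$. There $\sum_j\|\nabla_ua_j\|\le K$. So the remainder has $u$-gradient $O(\|W\|^3)$ and $W$-gradient $O(\|W\|^2)$, uniformly in $m$.

The integrands of $B_m$ and $M_m$, and their first two derivatives, are rational functions of bounded terms and sample means, with denominators bounded below. By the uniform law of large numbers, $B_m\to B$ and $M_m\to M$ in $C^2$. Define $S_m$ and $\Phi_m$ from $B_m$ and $M_m$, and put

$$
W^*=\tfrac CmB_mM_m^{-1},\qquad V=W-W^*,\qquad r=\|W\|+\tfrac1m .
$$

Completing the square gives $G=S_m/m^2-\frac1{2C}\operatorname{tr}(VM_mV^\top)+O(\|W\|^3)$. Since $\mathbb E\Gamma=\nabla G$, we obtain, with $\partial_i=\partial/\partial u_i$,

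$$
\mathbb E\Gamma^W=-\tfrac1CVM_m+O(r^2), \tag{3}
$$

$$
\mathbb E\Gamma^{u_i}=\frac{\partial_iS_m}{m^2}+\tfrac1C\langle VM_m,\partial_iW^*\rangle-\tfrac1{2C}\operatorname{tr}(V\partial_iM_mV^\top)+O(r^3). \tag{4}
$$

Directly from (1), we also have

$$
\|\Gamma^W\|\le K,\qquad\|\Gamma^u\|\le Kr,\qquad\mathbb E\big[(\Gamma^W)^\top\Gamma^W\big]=\tfrac{C-1}CM_m+O(r). \tag{5}
$$

### A.2 Trajectory for General Architectures

Fix a small $\delta>0$. Let $\tau$ be the first time that $u_t\notin U$, $p_t+q_t>T$ or $\|W_t\|>\delta$. Put $d_t=\eta_tr_t^2+\eta_t^2/b_t$. Constants in this subsection do not depend on $\delta$ or $\bar\eta$.

**Lemma 6.** *For small $\delta$ and $\bar\eta$, we have $\mathbb E\sum_{t<\tau}d_t\le K$. The probability of stopping with $\|W_\tau\|>\delta$ is at most $K(\bar\eta+m^{-2})/\delta^4$.*

*Proof.* By (3) and (5), $\mathbb E_t\|\Delta W\|^2\le K\eta^2(r^2+1/b)\le Kd_t$. Let $X=\|W\|^2$. Since $M_m\succeq cI$, equation (3) gives

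$$
\mathbb E_t\Delta X\le-c\eta X+K(\eta/m^2+\eta^2/b).
$$

Summing over $t<\tau$ yields $\mathbb E\sum\eta X\le K(T+1)$, which proves the first claim. Next, $(\Delta X)^2\le K\eta^2(X+\|\Delta W\|^2)$. Hence

$$
\mathbb E_t\Delta(X^2)=2X\,\mathbb E_t\Delta X+\mathbb E_t(\Delta X)^2\le K(\bar\eta+m^{-2})\,d_t .
$$

Sum again and apply Markov's inequality. ∎

**Proof of Theorem 1.** Let $Q_i(u)$ be the symmetric solution of $Q_iM_m+M_mQ_i=\partial_iM_m$. Define the corrector

$$
h_i(u,W)=\langle V,\partial_iW^*\rangle-\tfrac12\operatorname{tr}(VQ_iV^\top).
$$

The matrix $W^*$ and its first two derivatives are $O(1/m)$. So $|h_i|+\|\nabla_uh_i\|\le Kr^2$ and $\|\nabla_Wh_i\|\le Kr$. We compute the mean increment of $u_i+h_i$ in three parts.

First, $\nabla_Wh_i=\partial_iW^*-VQ_i$. By (3), (4) and the equation for $Q_i$, the terms containing $V$ cancel:

$$
\mathbb E\Gamma^{u_i}+\langle\nabla_Wh_i,\mathbb E\Gamma^W\rangle=\partial_iS_m/m^2+O(r^3).
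$$

Second, $h_i$ is quadratic in $W$, and $\operatorname{tr}(Q_iM_m)=\frac12\partial_i\operatorname{tr}M_m$. By (5), the second-order term has mean

$$
-\tfrac12\mathbb E_t\operatorname{tr}(\Delta WQ_i\Delta W^\top)=-\frac{\eta^2}b\partial_i\Phi_m+O\Big(\frac{\eta^2r}b+\eta^2r^2\Big).
$$

Third, the change in $u$ alters $h_i$ by at most $K\eta r(r+\|\Delta W\|)^2$. Adding the three parts,

$$
\mathbb E_t\Delta(u+h)=\frac\eta{m^2}\nabla S_m-\frac{\eta^2}b\nabla\Phi_m+O\big((r+\eta)d_t\big).
$$

Moreover $\|\Delta(u+h)\|\le K\eta(r+\|\Delta W\|)$, so $\mathbb E_t\|\Delta(u+h)\|^2\le K\eta d_t$.

By Lemma 6, the drift errors up to time $\tau$ have expected total size at most $K(\delta+\bar\eta+1/m)$. By Doob's inequality, the martingale part has expected maximum at most $K\sqrt{\bar\eta}$. The corrector is $O((\delta+\bar\eta+1/m)^2)$. Replacing $S_m,\Phi_m$ by $S,\Phi$ costs $(T+1)\,o(1)$.

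Choose $\delta$ small, and then $\bar\eta$ and $1/m$ small. Markov's inequality and the second claim of Lemma 6 finish the proof. ∎

**Proof of Corollary 2.** Apply Theorem 1 on a compact neighbourhood $U$ of $\gamma([0,T])$, with horizon $T+1$ and accuracy $\varepsilon'$. At the times in question, (2) gives $p_t\le\sqrt{cT}\le1$. While $u_t$ remains in $U$, it therefore satisfies the Euler scheme for $\gamma$, with mesh at most $\bar\eta^2$, up to a total error $\varepsilon'+K\sqrt c$.

As $\nabla\Phi$ is locally Lipschitz, Gronwall's inequality gives $\|u_t-\gamma(q_t)\|\le K(\varepsilon'+\sqrt c+\bar\eta^2)$. For small $\varepsilon'$, $c$ and $\bar\eta$, this is below $\varepsilon$ and also rules out an exit from $U$. ∎

### A.3 Gradients in the Linear Cluttered Setting

Replacing each $v_j$ by $yv_j$, we may assume $y=1$. Let $n$ be the number of clutter segments. By Hoeffding's inequality, $m/4\le n\le3m/4$ except with probability $e^{-m/10}$. From now on we condition every training mosaic on this event. The conditioned and original processes can be coupled to agree on the first $e^{m/20}$ mosaics with probability $1-o(1)$, which suffices for all our claims.

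Write $\mu=\langle w,s\rangle$, $\ell_j=\langle w,v_j\rangle$ and, from here on, $r=\|w\|$. Put

$$
\omega=e^{\rho\nu},\qquad\alpha=e^{(1-\rho)\nu}/m,\qquad D=e^\nu+n\omega+(m-1-n).
$$

The foreground has weight $a=e^\nu/D$, and the clutter has total weight $\kappa=n\omega/D$. With $\tilde z=a+\rho\kappa$, we have $\partial_\nu\log a_j=z_j-\tilde z$. Let $\nu^*\asymp\log m$ be the value of $\nu$ at which $\alpha=9$. The formula for $D$ gives three facts, with absolute constants.

- **(F1)** If $\nu\le1$, then $a\le3/m$, $a\asymp\alpha\omega$, $\kappa\asymp\omega$ and $\rho-\tilde z\ge c\rho$. In particular, the model is not trained.
- **(F2)** If $-1\le\nu\le\nu^*$, then $a\asymp\alpha$, $\kappa\ge c$ and $1-\tilde z\ge c$.
- **(F3)** If $\nu\ge\nu^*$, then $a\ge0.9$. If $\nu\ge\nu^*-\frac12$, then $a\ge0.8$.

Let $\varphi(\ell)=\log(2\operatorname{sig}(\ell))=\ell/2-\log\cosh(\ell/2)$. For hard attention,

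$$
\Gamma^\nu=\varphi(\ell_J)(z_J-\tilde z),\qquad\Gamma^w=\varphi'(\ell_J)v_J .
$$

The mean of $\Gamma$ is the gradient of

$$
G=\bar a(\nu)\,\varphi(\mu)-\bar\kappa(\nu)\,\Psi(w),\qquad\Psi(w)=\mathbb E\log\cosh(\rho\langle w,\xi\rangle/2),
$$

where $\bar a=\mathbb Ea$ and $\bar\kappa=\mathbb E\kappa$. We have $\Psi\ge c\min(r,r^2)$, since $\Sigma\succ0$, and $\|\nabla\Psi\|\le\frac\rho2\min(r,1)$.

For soft attention and LVML, $\log2-L=H(P)$ with $P=\sum_ja_jh(\ell_j)$, where $h$ now denotes an odd function:

- for soft attention, $h(\ell)=\ell$ and $H=\varphi$;
- for LVML, $h(\ell)=\tanh(\ell/2)$ and $H(P)=\log(1+P)$.

Write $P=P_0+P_1$, with $P_0=ah(\mu)$ and $P_1=\frac\kappa n\sum_{\rm clutter}h(\ell_j)$. The gradient of $H(P)$ in $(\nu,w)$ is

$$
H'(P)\Big[a\big((1-\tilde z)h(\mu),\ h'(\mu)s\big)+\Xi\Big],\qquad
\Xi=\Big((\rho-\tilde z)P_1,\ \frac\kappa n\sum_{\rm clutter}h'(\ell_j)v_j\Big). \tag{6}
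$$

Given $n$, both $P_1$ and $\Xi$ are sums of independent terms that are odd in the clutter vectors $v_j$. Thus

$$
\mathbb E[\Xi\mid n]=0,\qquad\mathbb E\big[P_1^2+\|\Xi\|^2\mid n\big]\le K\rho^2(1+r)^2/m . \tag{7}
$$

### A.4 Cost of Soft Attention and LVML

Constants in this subsection are absolute, and $\epsilon_0=1/20$. The first lemma is deterministic.

**Lemma 7.** *Let $h(\ell)=\ell$ or $h(\ell)=\tanh(\ell/2)$. Suppose that, for every $k\le t$,*

$$
(\nu_k,w_k)=\sum_{i<k}\delta_i\big((1-\tilde z_i)h(\mu_i),\ h'(\mu_i)s\big)+\zeta_k,\qquad\|\zeta_k\|\le\epsilon_0 .
$$

*Suppose also that $0\le\delta_i\le\epsilon_0$ and $\nu_i<\nu^*$ for $i<t$. Put $\theta_t=\sum_{i<t}\delta_i$. Then*

$$
\mu_t\ge-\epsilon_0,\qquad\nu_t\ge\max(-1,\ c\theta_t-K),\qquad r_t\le\theta_t+1,\qquad r_t^2\le K(\nu_t+2).
$$

*If $\nu_t\ge\nu^*$ and $m$ is large, the model is trained under each of the three prediction rules.*

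*Proof.* The sequence $\beta_k=\sum_{i<k}\delta_ih'(\mu_i)$ is nondecreasing, with $\beta_k\le\theta_k$ and $\|w_k-\beta_ks\|\le\epsilon_0$. This gives the first and third bounds.

Call step $i$ *early* if $\beta_i<1$. At an early step, $h'(\mu_i)\ge1/5$ and $h(\mu_i)\ge-\epsilon_0$. The early steps therefore have $\sum\delta_i\le6$, and they contribute at least $-6\epsilon_0$ to $\nu$. All other steps contribute nonnegative amounts. Hence $\nu_i\ge-1$ throughout, and (F2) applies.

At any other step, $\mu_i\ge\beta_i/2\ge1/2$, so its contribution to $\nu$ is at least $c\delta_i$. This gives the second bound. Since $h(\mu)/h'(\mu)$ is $\mu$ or $\sinh\mu$, the contribution is also at least $c\beta_i\Delta\beta_i\ge c\Delta(\beta_i^2)$. Thus $\nu_t\ge c(\beta_t^2-4)-1$, which gives the fourth bound.

Finally, $\nu_t\le\beta_t\sinh(\beta_t+1)+1$. So $\nu_t\ge\nu^*$ forces $\beta_t\to\infty$ with $m$, and $a\ge0.9$ by (F3). The soft attention logit is then at least $0.9\mu_t-0.1r_t\to\infty$. The other two scores are at least $0.9\operatorname{sig}(\mu_t)$. ∎

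**Proof of Theorem 3(a).** By (6), the iterates have the form in Lemma 7, with $\delta_t=\eta H'(P)a$ and $\Delta\zeta_t=\eta H'(P)\Xi$. Let $\tau$ be the first time that $\nu_t\ge\nu^*$ or $\|\zeta_t\|>\epsilon_0$.

Modify the process by setting all clutter vectors $v_j$ to zero in any step with $|P_1|>1/4$. This event is invariant under negating all of these vectors, so (7) still holds. Put $H_0=H'(P_0)$. For $t<\tau$ we have, inductively, $P_0\ge-\epsilon_0$, and hence

$$
H_0\le2,\qquad|H'(P)/H_0-1|\le2|P_1|\le\tfrac12,\qquad\tfrac12\eta H_0a\le\delta_t\le3\eta\le\epsilon_0 .
$$

So Lemma 7 applies at every $t<\tau$.

*The perturbation stays small.* Put $\iota_t=\eta H_0(1+r)^2/m$. Conditionally on the past and on the current $n$, equation (7) gives

$$
\|\mathbb E\Delta\zeta\|=\eta\,\big\|\mathbb E[(H'(P)-H_0)\Xi]\big\|\le K\rho^2\iota_t,\qquad\mathbb E\|\Delta\zeta\|^2\le K\eta\,\iota_t .
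$$

By (F2) and Lemma 7, $ma\ge ce^{c\theta_t}$. On every path, therefore,

$$
\sum_{t<\tau}\iota_t\le K\sum_{t<\tau}\delta_t(2+\theta_t)^2e^{-c\theta_t}\le K .
$$

The total drift of $\zeta$ is at most $K\rho^2$, and we choose $\rho_0$ so that this is below $\epsilon_0/2$. By Doob's inequality, the martingale part exceeds $\epsilon_0/2$ with probability at most $K\eta$. Outside this event, $\tau$ can only be the time at which $\nu^*$ is reached, and the model is then trained.

*The number of steps.* For $t<\tau$, Lemma 7 gives $\theta_t\le K\log m$ and $r\le K\sqrt{\log m}$. For both losses, $H_0\ge\frac12e^{-ar}$. If $a\le m^{-1/2}$, then $H_0\ge c$. Otherwise $H_0a\ge m^{-2/3}$. Thus

$$
\delta_t\ge c\eta\min\big(e^{c\theta_t}/m,\ m^{-2/3}\big).
$$

At most $1+K\eta^{-1}(me^{-cj}+m^{2/3})$ steps have $\theta_t\in[j,j+1)$. Summing over $j\le K\log m$ gives $\tau\le Km/\eta$.

By Hoeffding's inequality, each step before $\tau$ is modified with probability at most $2e^{-cm/\log m}$. So with probability $1-o(1)$ no step is modified. Multiplying the number of steps by the calls per step proves the claim. ∎

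**Proof of Theorem 3(b).** Stop when $\|(\nu,w)\|>1$. Before this time, $a\le3/m$, and $H'$ is bounded and Lipschitz on the range of $P$ and $P_0$. By (6) and (7), the gradient on one mosaic has mean $O(1/m)$ and second moment $O(1/m)$. The same bounds hold for a batch average.

After $t$ steps, the stopped process has expected norm at most $K(t/m+\sqrt{t/m})$. With probability at least $0.99$ it has therefore not stopped within $cm$ steps. By (F1), the model is not trained during these steps. ∎

### A.5 Cost of Hard Attention

Let $\chi(w)=1-e^{-\|w\|^2}$. The next lemma limits the progress that one step can make.

**Lemma 8.** *There are positive constants $\epsilon_1\le\frac12$, $c_0$, $c_1$ and $K_1$ with the following property. Put $X=\nu-\epsilon_1\chi(w)$. If $\nu_t\le1$, $\eta_t\le\bar\eta\le1/4$ and $\Lambda=c_0/\bar\eta$, then*

$$
\mathbb E_t\,e^{\Lambda\Delta X}\le1+\Lambda\omega\Big(K_1\eta\alpha^2-c_1\frac{\eta^2}b\Big). \tag{8}
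$$

*Proof.* Put $\hat r=\min(r,1)$ and $\tilde\varphi=\max(\varphi,-1)$, and let $\tilde\Gamma=\tilde\varphi(\ell_J)(z_J-\tilde z)$. A blank draw gives $\Gamma=0$ and $\tilde\Gamma=0$. Any other draw has $z_J-\tilde z\in[c,1]$ by (F1). Hence $\Gamma^\nu\le\tilde\Gamma$.

We have $|\tilde\varphi(\ell_J)|\le\hat r$ and $\tilde\varphi(\ell)+\tilde\varphi(-\ell)\le-c\min(\ell^2,1)$. The symmetry of $\xi$, the invertibility of $\Sigma$ and (F1) give

$$
\mathbb E\tilde\Gamma\le\omega(K\alpha\hat r-c\hat r^2),\qquad\mathbb E\tilde\Gamma^2\le K\omega\hat r^2,\qquad\|\mathbb E\Gamma^w\|\le K\omega(\alpha+\hat r).
$$

Since $\varphi'(\ell)\ge\frac12$ for $\ell\le0$, we also have $\mathbb E\|\Gamma^w\|^2\asymp\omega$. So $\mathcal V=\mathbb E_t\|\Delta w\|^2$ satisfies $c\omega\eta^2/b\le\mathcal V\le K\omega\eta^2$.

The function $\chi$ has a bounded Hessian, with $\|\nabla\chi\|\le2\hat r$ and $\nabla^2\chi\succeq(2-6\hat r^2)I$. As $\|\Delta w\|\le\eta\le1/4$, Taylor's theorem gives

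$$
\Delta\chi\ge\langle\nabla\chi,\Delta w\rangle+(\tfrac12-6\hat r^2)\|\Delta w\|^2,\qquad|\Delta\chi|\le K(\hat r+\eta)\|\Delta w\|.
$$

Let $Y$ be $\eta$ times the batch average of $\tilde\Gamma$, minus $\epsilon_1\Delta\chi$. Then $\Delta X\le Y$ and $|Y|\le K\eta$. For small $\epsilon_1$,

$$
\mathbb E_tY\le\eta\omega\big(K\alpha\hat r-c\hat r^2+K\epsilon_1\hat r^2\big)-\tfrac{\epsilon_1}2\mathcal V\le K_1\eta\omega\alpha^2-c(\eta\omega\hat r^2+\mathcal V),
$$

$$
\mathbb E_tY^2\le K\eta\,(\eta\omega\hat r^2+\mathcal V).
$$

For small $c_0$ we have $e^{\Lambda Y}\le1+\Lambda Y+\Lambda^2Y^2$, and the quadratic term cancels at most half of the negative drift. The lower bound on $\mathcal V$ now gives (8). ∎

**Proof of Theorem 4(a, b).** Take $\bar\eta=\eta_0$ and stop when $\nu>1$. At that time $X\ge\frac12$. Before it, $\alpha\le3/m$ and $\omega\le3$. Maximising over $\eta$ gives

$$
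\omega\Big(K_1\eta\alpha^2-c_1\frac{\eta^2}b\Big)\le\frac{\omega K_1^2\alpha^4b}{4c_1}\le\frac{K_2\,b}{m^4}.
$$

So the stopped process $\exp\big(\Lambda(X_t-K_2N_t/m^4)\big)$ is a nonnegative supermartingale that starts at $1$. By the maximal inequality, the probability of stopping within $m^4/(4K_2)$ calls is at most $e^{-\Lambda/4}$. This is below $0.005$ for small $\eta_0$, and (a) follows from (F1).

If $\eta_t\ge Kb_t/m^2$ with $K$ large, the bracket in (8) is nonpositive. Then $e^{\Lambda X_t}$ is itself a supermartingale, and the conditioned process ever stops with probability at most $e^{-\Lambda/2}$. The coupling of Section A.3 gives (b). ∎

The upper bound needs an inequality for the population gain. Fix $\delta=10^{-3}$.

**Lemma 9.** *On the set where $0\le\nu\le\nu^*$ and $G\ge-\delta$, we have $r\le K$ and $G\ge-r\|\nabla_wG\|$. Moreover, there is a constant $L$ such that, on this set,*

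$$
2(1-\rho)\,\partial_\nu G+L\|\nabla G\|^2\ge c\alpha^2 .
$$

*Proof.* Since $\varphi\le\log2$ and $\bar\kappa\ge c$, we have $\Psi\le K$. So $r\le K$ and $\Psi\ge cr^2$. The function $G$ is concave in $w$ and vanishes at $w=0$. Hence $G\ge\langle\nabla_wG,w\rangle\ge-r\|\nabla_wG\|$.

The ratios $\bar a'/\bar a$ and $\bar\kappa'/\bar\kappa$ are weighted averages over $n$ of $1-\tilde z$ and $\rho-\tilde z$. As $n$ ranges over $[m/4,3m/4]$, the odds $a/(1-a)$ change by a factor of at most $3$. So $\tilde z$ changes by at most $\frac14\log3+\rho$. It follows that $0\le\bar a'/\bar a\le1$ and $\bar a'/\bar a-\bar\kappa'/\bar\kappa\ge\frac12$. Therefore

$$
\partial_\nu G=\frac{\bar a'}{\bar a}G+\Big(\frac{\bar a'}{\bar a}-\frac{\bar\kappa'}{\bar\kappa}\Big)\bar\kappa\Psi\ \ge\ cr^2-r\|\nabla_wG\| .
$$

For large $L$, the left side of the claimed inequality is thus at least $c(r^2+\|\nabla_wG\|^2)$. Finally, $\nabla_wG=\bar a\varphi'(\mu)s-\bar\kappa\nabla\Psi$ and $\varphi'(\mu)\ge c$. By (F2), $\alpha\le K(r+\|\nabla_wG\|)$. ∎

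**Proof of Theorem 4(c).** Here $\eta=\lambda/m^2$, $p_t=\lambda t/m^4$ and $q_t=\lambda^2t/m^4$. Constants may depend on $\lambda$. Let $\hat\nu$ solve

$$
\hat\nu'=\lambda\,(S'-\lambda\Phi')(\hat\nu),\qquad\hat\nu(0)=0 .
$$

By Theorem 1 and Gronwall's inequality, $\nu_t-\hat\nu(t/m^4)\to0$ and $w_t\to0$ in probability. The convergence is uniform for $t/m^4$ in any compact interval on which $\hat\nu$ exists.

*Above the threshold.* Suppose $\lambda>\lambda^*$. Since $S'/\Phi'$ is increasing, $\hat\nu$ decreases to $-\infty$. Choose a constant $A$ such that the bracket in (8) is nonpositive for $\nu\le-A$. With probability $1-o(1)$, the iterate $\nu_t$ falls below $-A-1$ before it exceeds $1$. Returning above $-A$ would then raise $X$ by at least $\frac12$. By Lemma 8 with $\bar\eta=\eta$, this has probability at most $e^{-c_0/(2\eta)}\to0$. The claim follows from (F1) and the coupling.

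*Below the threshold.* Suppose $\lambda<\lambda^*$. For $\nu\ge0$ we have $S'-\lambda\Phi'\ge(1-\lambda/\lambda^*)S'$. As $S'$ grows exponentially, the integral in the theorem converges. Fix a large $A$, on which the constants below do not depend. We divide the run into three stages.

*Stage 1: from $0$ to $A$.* The iterate $\nu_t$ first reaches $A$ after

$$
m^4\Big(\frac1\lambda\int_0^A\frac{d\nu}{S'-\lambda\Phi'}+o_{\mathbb P}(1)\Big)
$$

steps. Before then $a\le e^A/m$, so the model is not trained. At that time $|G|\le r<\delta/4$ with probability $1-o(1)$.

*Stage 2: from $A$ to $\nu^*$.* Run until the iterate leaves the region $\{A/2\le\nu<\nu^*,\ G\ge-\delta\}$. Put $F=e^{-LG}/\alpha^2$. In this region $r\le K$, so steps have size at most $K\eta$, and $\log F$ has bounded first and second derivatives along them. Lemma 9 gives

$$
\mathbb E_t\Delta F\le F\,(-c\eta\alpha^2+K\eta^2).
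$$

In the region, $\alpha^2\ge e^{(1-\rho)A}\eta/\lambda$ and $F\alpha^2\ge2^{-L}$. For large $A$ we conclude that $\mathbb E_t\Delta F\le-c\eta$.

The stage starts with $F\le Km^2e^{-2(1-\rho)A}$, so its expected length is at most $Km^4e^{-2(1-\rho)A}$. It therefore lasts more than $m^4e^{-A}$ steps with probability at most $Ke^{-A/2}$. An exit through $\nu<A/2$ requires $F\ge cm^2e^{-(1-\rho)A}$. By the maximal inequality, this also has probability at most $Ke^{-A/2}$.

It remains to exclude an exit through $G<-\delta$. In the band $-\delta\le G\le-\delta/4$, Lemma 9 gives $\|\nabla_wG\|\ge c$. So there $\mathbb E_t\Delta G\ge c\eta$ and $|\Delta G|\le K\eta$, and $e^{-c'G/\eta}$ is a supermartingale for a small constant $c'$. Each visit to the band thus ends below $-\delta$ with probability at most $e^{-c/\eta}$. A union bound over at most $m^4$ visits gives $o(1)$.

*Stage 3: a confident classifier.* Now $\nu\ge\nu^*$, $r\le K$ and $G\ge-\delta$. Since $\varphi(\mu)\le\mu/2$ and $\bar a\ge0.9$, we have $\mu\ge-3\delta$. Follow the gradient flow of $G$ from this point. While $\nu\ge\nu^*-\frac12$ and $\mu\le2$, (F3) gives $\bar a\ge0.8$ and $\bar\kappa'\le0$. Hence

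$$
\dot\mu\ge0.8\operatorname{sig}(-2)-\rho/2\ge1/20,\qquad\dot\nu\ge\bar a'\varphi(\mu)\ge-3\delta .
$$

The flow reaches $\mu=2$ within time $41$, with $\nu\ge\nu^*-\frac18$.

For bounded $w$, the stochastic gradients are bounded and $\nabla G$ is Lipschitz, uniformly in $m$ and $\nu$. By the inequalities of Doob and Gronwall, SGD follows the flow to within $O_{\mathbb P}(\sqrt\eta)$. After $O(m^2)$ steps it therefore has $\mu\ge1.5$ and $\nu\ge\nu^*-\frac12$ with probability $1-o(1)$. Since $\operatorname{sig}(1.5)>0.8$, the model is trained.

Stages 2 and 3 together take at most $m^4e^{-A}+O(m^2)$ steps, with probability at least $1-Ke^{-A/2}-o(1)$. Letting $m\to\infty$ and then $A\to\infty$ proves the limit. ∎

### A.6 Cost of the Expected Score Paradigm

**Proof of Theorem 5.** With $h(\ell)=\tanh(\ell/2)$, the update is $\eta\big(h(\ell_J)(z_J-\tilde z),\ h'(\ell_J)v_J\big)$. This has the form in Lemma 7, with $\delta_t=\eta\,\mathbf 1[J=Z]$ and with $\zeta$ the sum of the updates from clutter draws. These updates are odd in $v_J$ and have norm at most $2\eta$, so $\zeta$ is a martingale.

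Let $\tau$ be the first time that $\nu_t\ge\nu^*$ or $\|\zeta_t\|>\epsilon_0$. Before $\tau$, after $k$ foreground draws, Lemma 7 and (F2) show that each step draws the foreground with probability at least $ce^{c\eta k}/m$. Hence

$$
\mathbb E\tau\le Km\sum_{k\ge0}e^{-c\eta k}\le\frac{Km}\eta=\frac{Km^2}\lambda,\qquad
\mathbb E\|\zeta_\tau\|^2\le4\eta^2\,\mathbb E\tau\le K\lambda .
$$

For small $\lambda$ and a larger $K$, Markov's inequality gives $\tau\le Km^2/\lambda$ and $\|\zeta_\tau\|\le\epsilon_0$ with probability at least $0.99$. On this event $\nu_\tau\ge\nu^*$, and the model is trained by Lemma 7. ∎
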